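# Sharp Optimistic Rates for Selecting a Frozen Representation from Few Samples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a single representation can be selected from many source tasks when each task supplies only $n\ge2$ samples. For a general class $\mathcal F$ of task-specific heads, existing agnostic guarantees contain a term $C(\mathcal F)/n$, where $C(\cdot)$ is a squared Gaussian width. Adding tasks does not reduce this term. We show that it can be traded against the size of the head placed on the frozen representation, and we determine the exchange rate.

Consider bounded squared loss and a common unknown input marginal. Let the target head be a linear combination of source heads with total weight $B\gtrsim(n\log B)^3$. Given $C(\mathcal F\circ\mathcal H)B^{O(n^2)}$ tasks, we select a representation from the class $\mathcal H$ whose source risk under such heads is at most $L^*+O(\sqrt{L^*\Delta}+\Delta)$, where $\Delta=C(\mathcal F)/(n\log B)$. Here $L^*$ is the best power mean, of order $\lfloor n/2\rfloor$, of the task risks attainable with heads in $\mathcal F$. Against the best average risk, a second rule has excess $O(\sqrt\Delta)$. There is no noise model and there are no hidden logarithms. Both rates are minimax optimal over classes of given complexity, provided $\Delta\le1$ and the representation class may be sufficiently rich. In particular, two samples per task suffice for consistency as $B$ and the number of tasks grow.

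## 1 Introduction

A common way to transfer knowledge is to learn features on many source tasks, freeze them, and fit a small predictor on the target task. The approach is most attractive when each source task is too small to be learned alone, so that all the benefit must come from pooling.

*Multi-Task Representation Learning (MTRL)* models this practice with a class $\mathcal H$ of representations and a class $\mathcal F$ of heads. The learner receives $n$ samples from each of $t$ source tasks and selects $\hat h\in\mathcal H$. It then fits a head from a class $\mathcal F_0$ on $m$ target samples. Building on Tripuraneni et al. [2020], Watkins et al. [2023] analyze Empirical Risk Minimization (ERM) in both stages. Up to logarithms and task-diversity parameters, their bound on the cost of the first stage is

$$\sqrt{L^*\Delta_0}+\Delta_0,\qquad \Delta_0=\frac{C(\mathcal H)}{nt}+\frac{C(\mathcal F)}{n},$$

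where $L^*$ is the best source risk. The rate is *optimistic*: it improves as $L^*$ decreases.

Pooling reduces only the first part of $\Delta_0$. When $n\le C(\mathcal F)$, the bound is vacuous even with infinitely many tasks, and ERM can indeed select a useless representation. This leaves a basic question. How good a representation can be selected from many small tasks, with no assumption on the labels?

We answer it using two features already present in the model of Watkins et al. [2023]: the tasks share an input marginal, and $\mathcal F_0$ may differ from $\mathcal F$. Let $\mathcal F_0$ be the absolutely convex hull of $\mathcal F$, scaled by $B$. For squared loss, $B\gtrsim(n\log B)^3$, and sufficiently many tasks, we obtain the rate

$$\sqrt{L^*\Delta}+\Delta,\qquad \Delta=\frac{C(\mathcal F)}{n\log B},\tag{1}$$

where $L^*$ is now a power mean of the task risks. Thus a wider target head multiplies the effective size of every source task by $\log B$. Our contributions are as follows.

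1. We give a selection rule that attains (1), and a second rule with excess $O(\sqrt\Delta)$ over the best average risk (Theorem 1). Both have leading constant one and output a single element of $\mathcal H$.
2. We prove matching worst-case lower bounds (Theorem 2 and Corollary 1). They also show that improving on $C(\mathcal F)/n$ by a large factor requires exponentially many tasks.
3. We derive transfer bounds for a fixed target under task diversity (Theorem 3). For a target drawn like the sources, with $m\ge(n\log m)^8$ and enough tasks, the frozen representation attains the minimax rate among all transfer methods.
4. We show that a restriction on the loss is necessary (Proposition 1). With binary labels, consistent selection at a fixed $n$ requires the Bayes risk of the loss to be a polynomial.

### 1.1 Our techniques

**Polynomial scores.** With $n$ samples per task, we can estimate the task average of any degree-$n$ polynomial of the task distribution. The risk of a representation is a minimum over heads, so it is generally not such a polynomial. We construct a polynomial that is approximately sandwiched between the risk under wide heads and the risk under the original heads. Minimizing its estimate selects a good representation.

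**A soft minimum of operators.** Exponential weighting replaces a minimum by the logarithm of a mixture. We apply this to operators on a tensor power of $L^2$, and evaluate the result on the labels only afterwards. The logarithm, or the inverse, then changes the coefficients of the score without raising its degree. Operator monotonicity gives both sides of the sandwich, and widening the heads by $B$ permits inverse temperature $\log B$.

**Chaining through nested subspaces.** Our mixture runs over the subspaces spanned by branches of a chaining tree. Projections along one branch commute, so the arithmetic–geometric mean inequality combines all scales at once. The total cost is Talagrand's $\gamma_2$ functional, which is why no logarithm is lost.

### 1.2 Related work

General bounds for MTRL go back to Baxter [2000] and Maurer et al. [2016]. The closest works are Tripuraneni et al. [2020] and Watkins et al. [2023], the latter extending the optimistic rates of Srebro et al. [2010]. These bounds vanish only as $n\to\infty$.

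Small tasks are better understood for linear representations. Moment methods apply in linear regression models [Kong et al., 2020, Tripuraneni et al., 2021], and Even and Massoulié [2025] go beyond well-specified regression. Cai et al. [2026] obtain sharp rates for estimating a shared subspace and leave nonlinear representations open.

For noiseless classification, Yang et al. [2011] identify a prior over a VC class from tasks of bounded size. Aliakbarpour et al. [2024] and Alon et al. [2024] show when tasks of bounded size suffice for realizable representation learning. They allow task-specific marginals, but the agnostic bounds of Aliakbarpour et al. need $n$ to grow with the accuracy. We are not aware of an earlier published guarantee for selecting a representation at fixed $n$ with general heads and arbitrary labels. Chua et al. [2021] show that freezing can be suboptimal when the best representation varies across tasks, whereas our benchmark uses one shared representation.

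Several of our tools have precedents. The inverse score resembles the Christoffel function [Lasserre and Pauwels, 2019] and the approximation of norms by polynomials [Barvinok, 2003]. Mixtures over subspaces appear in aggregation [Leung and Barron, 2006], and operator comparisons with mixtures of tensor powers appear in quantum universal coding [Hayashi, 2009]. Our lower bound uses standard limited-independence sample spaces [Alon et al., 1986].

**Notation.** Logarithms are natural unless a base is shown. The letter $c$ denotes positive absolute constants that may change between occurrences. We write $\preceq$ for the positive semidefinite order.

## 2 Problem setup and preliminaries

A task is a distribution $P$ on $\mathcal X\times[-1,1]$. The source tasks $P_j\sim Q_j$, $j\le t$, are independent, and $Q=\frac1t\sum_jQ_j$. Point masses $Q_j$ give fixed source tasks, and equal $Q_j$ give tasks drawn from an *environment* $Q$. We observe i.i.d. samples $(x_j^i,y_j^i)_{i\le n}$ from each $P_j$. For measurability, we take $\mathcal F$ and $\mathcal H$ countable.

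The worst-case Gaussian width of a function class $\mathcal G$ is

$$\mathfrak G_N(\mathcal G)=\sup_{z_1,\dots,z_N}\mathbb E\sup_{g\in\mathcal G}\frac1N\sum_{i=1}^N\omega_i\,g(z_i),\qquad \omega_i\ \text{i.i.d. }\mathcal N(0,1).$$

**Assumption 1.**

- **A:** *The loss is the squared loss, and labels and heads take values in $[-1,1]$.*
- **B:** *All source tasks have the same input marginal $P_x$, which is unknown.*
- **C:** *For some $C,\bar C\ge1$, we have $\mathfrak G_N(\mathcal F)\le\sqrt{C/N}$ for all $N$, and $\mathfrak G_t(\mathcal F\circ\mathcal H)\le\sqrt{\bar C/t}$.*

Thus $C$ and $\bar C$ stand for $C(\mathcal F)$ and $C(\mathcal F\circ\mathcal H)$. Let $R_P(g)=\mathbb E_P(g(x)-y)^2$. For a head class $\mathcal F'$ and $r\ge1$, define

$$R_P(h;\mathcal F')=\inf_{f\in\mathcal F'}R_P(f\circ h),\qquad R^{(r)}(h;\mathcal F')=\big(\mathbb E_{P\sim Q}R_P(h;\mathcal F')^r\big)^{1/r},\qquad L_r^*=\inf_{h\in\mathcal H}R^{(r)}(h;\mathcal F).$$

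The best average source risk is $L_1^*$. We have $L_r^*=L_1^*$ whenever a representation attaining $L_1^*$ gives all tasks the same risk.

**Widened heads.** Let

$$\mathcal F_B=\Big\{\sum_{i\le l}\alpha_if_i:\ l\in\mathbb N,\ f_i\in\mathcal F,\ \sum_i|\alpha_i|\le B\Big\}.$$

This class satisfies $\mathfrak G_N(\mathcal F_B)\le3B\sqrt{C/N}$ (Appendix A). We call $(p,B)$ *admissible* if $p$ is an integer with $1\le p\le n/2$, and

$$B\ge\max\{3,\,2\lambda^3\},\qquad\text{where }\ \beta=\log B,\quad\lambda=p\beta.$$

**The scores.** Fix an admissible pair and let $J=\lceil\log_2\lambda\rceil$. Let $T$ be the rooted tree with levels $0,\dots,J$ in which each node at level $j-1$ has $2^{2^j}$ children. Let $\pi$ be the probability distribution on $T$ with $\pi_v\propto e^{-3\cdot2^j}$ at level $j$. Level $j$ has $\frac14 4^{2^j}$ nodes, so the unnormalized weights sum to less than one. Hence

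$$\pi_v\ge e^{-3\cdot2^j}\ \text{ at level }j,\qquad |T|\le4^{2^J}\le B^{3p}.\tag{2}$$

An *$h$-labeling* $\mathbf a$ assigns a function $a_v\in\mathcal F\circ h$ to each node. Given a task $P$, regard $y$ and the $a_v$ as vectors in $L^2(P)$. Adjoin new orthonormal vectors $(\xi_v)_{v\in T}$ and $\xi_*$, orthogonal to $L^2(P)$. All operators below act on the finite-dimensional span of these vectors, or on its tensor powers. Set

$$\tilde a_v=a_v+\lambda^{-1/2}\xi_v,\qquad \psi=y+\sqrt{1-\|y\|^2}\,\xi_*.$$

Let $\Pi_v$ be the orthogonal projection onto the span of the $\tilde a_w$ with $w$ on the path from the root to $v$, inclusive. Note that $e^{\beta\Pi_v}=I+(B-1)\Pi_v$. Define

$$W=\sum_{v\in T}\pi_v\big(e^{\beta\Pi_v}\big)^{\otimes p}\succeq I,$$

$$S(\mathbf a,P)=\langle y^{\otimes p},W^{-1}y^{\otimes p}\rangle,\qquad S_{\log}(\mathbf a,P)=\|y\|^2-\frac1\lambda\langle\psi^{\otimes p},(\log W)\psi^{\otimes p}\rangle.$$

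**The two-stage procedure.** By Lemma 1, each score is a polynomial of degree at most $2p$ in the numbers $z_v=\mathbb E_P[ya_v(x)]$ and $z_0=\mathbb E_Py^2$. Its coefficients depend only on the Gram matrix $G_{vw}=\mathbb E_{P_x}[a_va_w]$. We estimate its $Q$-average by the substitutions

$$G_{vw}\ \to\ \frac1t\sum_{j=1}^ta_v(x_j^1)a_w(x_j^1),\qquad z_{v_1}\cdots z_{v_l}\ \to\ \frac1t\sum_{j=1}^t\prod_{i=1}^ly_j^i\,a_{v_i}(x_j^i),\tag{3}$$

where $a_0(x_j^i)$ is read as $y_j^i$.

The first stage minimizes the estimated score over all $h\in\mathcal H$ and all $h$-labelings, to accuracy $\lambda^{-p}/3$. It keeps only the representation, which we call $\hat h$ for $S$ and $\check h$ for $S_{\log}$. The second stage freezes that representation. It runs ERM on the $m$ target samples, to accuracy $1/m$, over heads in $\mathcal F_B$ with outputs clipped to $[-1,1]$. We call the resulting predictors $\hat g$ and $\check g$.

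## 3 Main Results

Our first result is an oracle inequality for the selected representation.

**Theorem 1.** *Under Assumption 1, let $(p,B)$ be admissible, let $\Delta=C/(p\log B)$, and let $\delta>0$. If $t\ge(\bar C+\delta)B^{cp^2}$, then with probability at least $1-e^{-\delta}$,*

$$\sqrt{R^{(p)}(\hat h;\mathcal F_B)}\le\sqrt{L_p^*}+c\sqrt\Delta,\tag{4}$$

$$R^{(1)}(\check h;\mathcal F_B)\le L_1^*+c\sqrt\Delta.\tag{5}$$

Since $R^{(1)}\le R^{(p)}$, squaring (4) with $p=\lfloor n/2\rfloor$ gives (1). The complexity of $\mathcal H$ affects only the number of tasks required, which is polynomial in $B$ for fixed $n$. Neither rule needs to know $C$, $L_p^*$ or $P_x$.

**Remark 1.** *The choice $p=1$ uses two samples per task and gives an optimistic rate relative to the average risk $L_1^*$. The score $S$ is then the value of a ridge regression problem. The tensor construction is what gains the additional factor $p$.*

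**A failure of ERM.** Let $r=4n^2$, and let $x=(b,i)$ be uniform on $\{1,2\}\times\{1,\dots,r\}$. In every task, let $y\in\{\pm1\}$ have conditional mean $(-1)^b/2$. Take $h_1(x)=b$ and $h_2(x)=i$, with all rational $[-1,1]$-valued heads.

The expected minimal training loss per task is at least $3/16$ for $h_1$. For $h_2$ it is at most the probability of a repeated $i$, which is at most $1/8$. As $t\to\infty$, multi-task ERM therefore selects $h_2$. Its risk is at least $1$ under any head, against $3/4$ for $h_1$. This is the incidental-parameter effect of Neyman and Scott [1948]. By Theorem 1, our rules select $h_1$ with high probability once $B$ and $t$ are large.

The next result applies even to methods that do not output a representation.

**Theorem 2.** *Let $n,t\ge1$, $A\ge\max\{n,3\}$, and $L\in[0,1]$. Put $\Lambda=\min\{n\log A,\ n+\log t\}$ and let $1\le C\le\Lambda$. There are finite classes $\mathcal F,\mathcal H$ and a family of environments satisfying Assumption 1 with $\bar C=2A^{20}$, in which all the $L_r^*$ equal one number $L^*\le L$, with the following property. For a fresh target $P_0\sim Q$, every rule of either kind below has expected risk at least*

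$$L^*+c\left(\sqrt{\frac{LC}{\Lambda}}+\frac C\Lambda\right)$$

*in some environment of the family.*

- **(a)** *The rule maps the source data to a class $\hat{\mathcal G}$ with $\mathfrak G_N(\hat{\mathcal G})\le3A\sqrt{C/N}$ for all $N$. Its risk is $\inf_{g\in\hat{\mathcal G}}R_{P_0}(g)$.*
- **(b)** *The rule maps the source data and $m\le A$ target samples to an arbitrary predictor.*

**Corollary 1.** *Let $p=\lfloor n/2\rfloor$, let $(p,B)$ be admissible, and suppose $\Delta\le1$, $\bar C\ge2B^{20}$ and $t\ge\bar CB^{cp^2}$. Take the worst case over classes and environments satisfying Assumption 1, and the best rule for selecting $h\in\mathcal H$.*

- *Subject to $L_p^*\le L$, where $L\in[0,1]$, the minimax value of $\mathbb ER^{(1)}(h;\mathcal F_B)-L_p^*$ is $\Theta(\sqrt{L\Delta}+\Delta)$.*
- *With no constraint on the risk, the minimax value of $\mathbb ER^{(1)}(h;\mathcal F_B)-L_1^*$ is $\Theta(\sqrt\Delta)$.*

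The term $n+\log t$ in Theorem 2 explains why so many tasks are needed. Until $t$ is exponential in $n$, the $C(\mathcal F)/n$ term of Watkins et al. [2023] cannot be improved in the worst case.

### 3.1 Transfer to a target task

Task diversity is a condition on elements of $\mathcal H$. It applies to our procedure because the first stage returns such an element. We state the usual definition with the widened heads.

**Definition 1.** *The sources are $(\nu,\varepsilon)$-diverse over $P_0$ at width $B$, relative to a benchmark risk $L^*_{\rm target}$, if every $h\in\mathcal H$ satisfies*

$$R_{P_0}(h;\mathcal F_B)-L^*_{\rm target}\le\frac1\nu\big(R^{(1)}(h;\mathcal F_B)-L_1^*\big)_++\varepsilon.$$

**Theorem 3.** *Suppose Assumption 1 holds.*

**(a)** *In the setting of Theorem 1, suppose Definition 1 holds for a fixed target $P_0$. With probability at least $1-e^{-\delta}$ over the source data,*

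$$\mathbb ER_{P_0}(\hat g)\le L^*_{\rm target}+\frac1\nu\Big(L_p^*-L_1^*+c\sqrt{L_p^*\Delta}+c\Delta\Big)+32B\sqrt{\frac Cm}+\varepsilon,$$

*where the expectation is over the target sample. For $\check g$, the expression in parentheses is replaced by $c\sqrt\Delta$.*

**(b)** *Let $P_0\sim Q$ be a fresh task, with no diversity assumption. Let $n,m\ge2$, $m\ge(n\log m)^8$ and $t\ge\bar Cm^{cn^2}$. Choose $p=\lfloor n/2\rfloor$ and $B=m^{3/8}$. Then, in expectation over all randomness,*

$$\mathbb ER_{P_0}(\hat g)\le L_p^*+c\sqrt{\frac{L_p^*\,C}{n\log m}}+\frac{cC}{n\log m},\qquad \mathbb ER_{P_0}(\check g)\le L_1^*+c\sqrt{\frac{C}{n\log m}}.$$

Theorem 2(b), with $A=m$, matches both bounds in part (b) when $C\le n\log m$ and $\bar C\ge2m^{20}$. In this regime no method, including fine-tuning, improves the worst-case rate of a frozen representation.

### 3.2 Other losses

For binary labels and a loss $\ell:\mathbb R\times\{\pm1\}\to[0,\infty)$, the Bayes risk is $\varphi(q)=\inf_z\{q\,\ell(z,1)+(1-q)\ell(z,-1)\}$.

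**Proposition 1.** *Let $n\ge2$, and suppose $\varphi$ is not a polynomial of degree at most $n$ on $(0,1)$. There are $\epsilon>0$, two representations, and two environments with the same input marginal such that the following holds when all heads are allowed. For every $t$, every selection rule has expected excess average risk at least $\epsilon$ in one of the environments.*

Squared loss has a quadratic Bayes risk. For logistic loss, in contrast, no fixed $n$ and no widening can guarantee consistent selection.

## 4 Proof Techniques

We outline the arguments here. Complete proofs are in Appendix B.

**Proof sketch for Theorem 1.** Every $h$ has a labeling for which $S^{1/p}$ and $S_{\log}$ are nearly bounded by $R_P(h;\mathcal F)$ on all tasks at once. Conversely, for every labeling, these quantities nearly bound $R_P(h;\mathcal F_B)$. The estimates (3) converge uniformly over $\mathcal F\circ\mathcal H$. Comparing the selected labeling with the good labeling of a competitor gives the result.

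**Proof sketch for Theorem 2.** The representation multiplies parity functions by an unknown sign pattern. About $e^{O(\Lambda)}$ parities make almost every source sample uniformly random, so the pattern stays hidden. The complexity budget allows heads of amplitude $\gamma\asymp\sqrt{C/\Lambda}$. On labels of amplitude about $\sqrt L+\gamma$, these heads gain about $\gamma(\sqrt L+\gamma)$ over the zero predictor, and the learner gains almost nothing.

**Proof sketch for Theorem 3.** Once the representation is frozen, the second stage is ordinary ERM over a class of width $O(B\sqrt{C/m})$. We add its error to the bound of Theorem 1.

## 5 Discussion

The upper bounds rest on the following deterministic statement.

**Theorem 4** (Sandwich). *Let $(p,B)$ be admissible, let $\mathcal F$ be as in Assumption 1, and let $h\in\mathcal H$.*

**(a)** *Every $h$-labeling $\mathbf a$ and every task $P$ satisfy*

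$$R_P(h;\mathcal F_B)\le S(\mathbf a,P)^{1/p}+\frac1\lambda,\qquad R_P(h;\mathcal F_B)\le S_{\log}(\mathbf a,P)+\frac2{\sqrt\lambda}.$$

**(b)** *For every marginal $P_x$, there is an $h$-labeling $\mathbf a_h$ such that every task $P$ with that marginal satisfies*

$$S(\mathbf a_h,P)^{1/(2p)}\le\sqrt{R_P(h;\mathcal F)}+c\sqrt{C/\lambda},\qquad S_{\log}(\mathbf a_h,P)\le R_P(h;\mathcal F)+c\sqrt{C/\lambda}.$$

Both parts hold for each task separately, whatever its conditional label distribution. This is what makes the guarantees agnostic: the source regression functions need not belong to any class of small complexity. The next lemma shows that the scores can be estimated from $2p$ samples per task.

**Lemma 1.** *For each of the two scores there are polynomials $\mathsf S_G$ of degree at most $2p$, indexed by positive semidefinite $G\in[-1,1]^{T\times T}$, such that the score equals $\mathsf S_G(z_0,(z_v)_v)$ with $G$ and $z$ as in Section 2. The coefficient vector of $\mathsf S_G$ has $\ell_1$ norm at most $B^{cp^2}$. As a function of $G$, it is $B^{cp^2}$-Lipschitz from the entrywise maximum norm to $\ell_1$.*

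The common marginal is used twice. It lets one labeling serve all tasks, and it makes the coefficients of the score the same for all tasks.

## 6 Conclusion

For squared loss and a common marginal, we determined the minimax rate for selecting a frozen representation when tasks are plentiful and $B\gtrsim(n\log B)^3$. The effective sample size of a source task is $n\log B$.

Several questions remain. We do not know whether (4) holds with average risks in place of power means when $p>1$. Our rule uses $\bar CB^{O(n^2)}$ tasks, whereas Theorem 2 forces only $B^{\Omega(n)}$ for large $B$. Smaller widening factors are not covered, and we make no claim of computational efficiency.

# Appendices

## A Additional preliminaries

**Operator inequalities** [Bhatia, 1997]. If $0\prec X\preceq Y$, then $Y^{-1}\preceq X^{-1}$, $\log X\preceq\log Y$, and $X^{\otimes p}\preceq Y^{\otimes p}$. On $\{X\succeq\eta I\}$, the maps $X^{-1}$, $X^{1/2}$ and $\log X$ are Lipschitz in operator norm, with constants $\eta^{-2}$, $\eta^{-1/2}/2$ and $\eta^{-1}$. For a unit vector $\psi$,

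$$\langle\psi^{\otimes p},\log(X^{\otimes p})\psi^{\otimes p}\rangle=p\langle\psi,(\log X)\psi\rangle.\tag{6}$$

**Gaussian processes** [Ledoux and Talagrand, 1991]. We use symmetrization, contraction, and the Sudakov–Fernique inequality. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. For a centered Gaussian process and any index $f_0$,

$$\mathbb E\sup_f|X_f|\le\mathbb E|X_{f_0}|+2\,\mathbb E\sup_fX_f.$$

Since $|f_0|\le1\le C$, this gives $\mathfrak G_N(\mathcal F_B)\le3B\sqrt{C/N}$.

**Lemma 2** (Majorizing measures [Talagrand, 1987; Vershynin, 2018, Section 8.6]). *Let $K$ be a countable subset of a Hilbert space whose canonical Gaussian process has expected supremum at most $w$. There are nonempty $K_j\subseteq K$, with $|K_0|=1$ and $|K_j|\le2^{2^j}$, such that $\sum_{j\ge0}2^{j/2}\operatorname{dist}(a,K_j)\le cw$ for every $a\in K$.*

The lemma applies to $K=\mathcal F\circ h\subset L^2(P_x)$ with $w=\sqrt C$. To see this, fix a finite subset of $K$ and draw $x_i\sim P_x$ independently. Given the $x_i$, the Gaussian vector $(N^{-1/2}\sum_{i\le N}\omega_ia(x_i))_a$ has expected maximum at most $\sqrt C$. Its covariance converges almost surely to the Gram matrix in $L^2(P_x)$, and the expected maximum is continuous in the covariance.

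## B Proofs of main results

### B.1 The sandwich

*Proof of Theorem 4(a).* Let $b$ be the projection of $y$ onto the compact convex set $\{\sum_v\alpha_va_v:\|\alpha\|_1\le B\}$, and put $u=y-b$. This set lies in $\mathcal F_B\circ h$, so $R_P(h;\mathcal F_B)\le\|u\|^2$. Optimality of $b$ gives

$$B\max_v|\langle u,a_v\rangle|\le\langle u,b\rangle\le\tfrac14\|u+b\|^2\le1.$$

In particular $\langle u,b\rangle\ge0$, so $\langle u,y\rangle\ge\|u\|^2$.

A path has at most $J+1\le2^J\le2\lambda$ nodes. The Gram matrix of its vectors $\tilde a_w$ is at least $\lambda^{-1}I$, and $\langle u,\tilde a_w\rangle=\langle u,a_w\rangle$. Hence, by admissibility,

$$B\|\Pi_vu\|^2\le B\cdot\lambda\cdot\frac{2\lambda}{B^2}\le\frac1\lambda\qquad\text{for all }v.\tag{7}$$

**The inverse score.** By Cauchy–Schwarz and (7),

$$\|u\|^{4p}\le\langle u^{\otimes p},y^{\otimes p}\rangle^2\le\langle u^{\otimes p},Wu^{\otimes p}\rangle\,S\le(\|u\|^2+1/\lambda)^p\,S.$$

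Thus $S^{1/p}\ge\|u\|^4/(\|u\|^2+1/\lambda)\ge\|u\|^2-1/\lambda$.

**The logarithmic score.** If $e^{\beta\Pi_v}\preceq X$ for all $v$, then $W\preceq X^{\otimes p}$. Monotonicity of the logarithm and (6) then give

$$S_{\log}\ge\|y\|^2-\beta^{-1}\langle\psi,(\log X)\psi\rangle.\tag{8}$$

Let $I'$ be the projection onto $\xi_*^\perp$, and put $\epsilon=\lambda^{-1/2}$. Taking $X=e^{\beta I'}$ shows that $S_{\log}\ge0$, so we may assume $\|u\|^2>\epsilon$.

Let $\hat u=u/\|u\|$, let $U$ be the projection onto $\hat u$, and put $\kappa=\epsilon/\|u\|^2<1$. Every vector $z$ satisfies

$$\|\Pi_vz\|^2\le\big(\|\Pi_v\hat u\|\,\|Uz\|+\|(I'-U)z\|\big)^2\le(1+\epsilon)\Big(\epsilon^{-1}\|\Pi_v\hat u\|^2\|Uz\|^2+\|(I'-U)z\|^2\Big).$$

By (7), $(B-1)\epsilon^{-1}\|\Pi_v\hat u\|^2\le\kappa$. Therefore

$$e^{\beta\Pi_v}\preceq(1+\epsilon)\big(I+\kappa U+(B-1)(I'-U)\big)\preceq X:=\exp\big(\epsilon I+\kappa U+\beta(I'-U)\big).$$

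Put $\theta=\|Uy\|^2\ge\|u\|^2$. Then $\langle\psi,(\log X)\psi\rangle=\epsilon+\kappa\theta+\beta(\|y\|^2-\theta)$. Since $\beta\ge1$, inequality (8) gives

$$S_{\log}\ge(1-\kappa)\theta-\epsilon\ge\|u\|^2-2\epsilon.\qquad\square$$

*Proof of Theorem 4(b).* Take the sets $K_j$ of Lemma 2 for $K=\mathcal F\circ h$. Label the root by the element of $K_0$. Label the children of each node at level $j-1$ by all elements of $K_j$, repeating some if necessary. This defines $\mathbf a_h$, which depends only on $h$ and $P_x$.

**Decomposition along a branch.** Fix a task $P$ and $a\in K$. Choose a branch $v_0,\dots,v_J$ with $\|a-a_{v_j}\|=\operatorname{dist}(a,K_j)$, and write $\Pi_j=\Pi_{v_j}$. These projections are nested. Hence

$$E_0=\Pi_0,\qquad E_j=\Pi_j-\Pi_{j-1}\ \ (1\le j\le J),\qquad E_{J+1}=I-\Pi_J$$

are mutually orthogonal projections that sum to $I$.

Let $\phi_j=\|E_ja\|$. Then $\sum_j\phi_j^2\le1$. For $j\ge1$ we have $E_j\tilde a_{v_{j-1}}=0$, so $\phi_j\le\operatorname{dist}(a,K_{j-1})+\lambda^{-1/2}$. Also $\sum_{j=1}^{J+1}2^{j/2}\le7\sqrt\lambda$. By Lemma 2 and $C\ge1$, there is an absolute $c_1\ge1$ such that

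$$\sum_{j=0}^{J+1}2^{j/2}\phi_j\le\rho\sqrt\lambda,\qquad\rho:=c_1\sqrt{C/\lambda}.\tag{9}$$

In particular $\phi_{J+1}\le\rho$. The residual $y'=y-\Pi_Ja$ therefore has norm at most $\tau:=\|y-a\|+\rho$.

We have $E_jy=E_jy'+E_ja$ for $j\le J$, and $E_{J+1}y=E_{J+1}y'$. For $0\le\eta<1$, convexity gives $\eta\|z+z'\|^2\le\|z\|^2+\frac{\eta}{1-\eta}\|z'\|^2$. So for any $\eta_j\in[0,1]$ with $\eta_j<1$ whenever $\phi_j>0$,

$$\|E_{J+1}y\|^2+\sum_{j\le J}\eta_j\|E_jy\|^2\le\tau^2+\sum_{j\le J}\frac{\eta_j}{1-\eta_j}\phi_j^2.\tag{10}$$

Here and below, terms with $\phi_j=0$ are omitted from sums involving $\phi_j^2$.

**A lower bound on $W$.** For a parameter $r>0$ and $0\le j\le J$, define

$$b_j=\frac{\sqrt\lambda\,2^{-j/2}\phi_j}{r},\qquad\sigma_j=\min\Big\{1,\sum_{i=j}^Jb_i\Big\},\qquad\mu_j=\sigma_j-\sigma_{j+1},$$

with $\sigma_{J+1}=0$. Then $0\le\mu_j\le b_j$, $\sum_j\mu_j\le1$, and $\sigma_j\ge\min\{1,b_j\}$. By (9),

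$$\sum_{j\le J}2^j\mu_j\le\frac{\lambda\rho}r,\qquad\sum_{j\le J}\frac{\phi_j^2}{b_j}\le r\rho.\tag{11}$$

Let $\Sigma=\sum_{j\le J}\mu_j\Pi_j=\sum_{j\le J}\sigma_jE_j$. The operators $I$ and $X_j=\pi_{v_j}(e^{\beta\Pi_j})^{\otimes p}$ commute with one another, and each is at most $W$. Applying the weighted arithmetic–geometric mean inequality in a common eigenbasis, and then (2) and (11), gives

$$W\succeq\Big(1-\sum_j\mu_j\Big)I+\sum_j\mu_jX_j\succeq\prod_jX_j^{\mu_j}\succeq e^{-3\lambda\rho/r}\big(e^{\beta\Sigma}\big)^{\otimes p}.\tag{12}$$

**The inverse score.** Take $r=\beta\tau$. Inverting (12) gives $S^{1/p}\le e^{3\rho/\tau}\langle y,e^{-\beta\Sigma}y\rangle$. Apply (10) with $\eta_j=e^{-\beta\sigma_j}$, for which

$$\frac{\eta_j}{1-\eta_j}=\frac1{e^{\beta\sigma_j}-1}\le\frac1{B-1}+\frac1{\beta b_j}.$$

Since $1/(B-1)\le1/\lambda\le\rho^2\le\tau\rho$, inequality (11) yields

$$S^{1/p}\le e^{3\rho/\tau}(\tau^2+2\tau\rho)\le\tau^2e^{5\rho/\tau}.$$

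We have $\rho/\tau\le1$, and $e^{5x/2}\le1+12x$ on $[0,1]$. Hence $S^{1/(2p)}\le\tau+12\rho=\|y-a\|+13\rho$.

**The logarithmic score.** Take $r=1$. Taking logarithms in (12) and using (6) and $\Sigma\xi_*=0$ gives $S_{\log}\le\langle y,(I-\Sigma)y\rangle+3\rho$. Apply (10) with $\eta_j=1-\sigma_j$, for which $\eta_j/(1-\eta_j)\le1/b_j$. By (11), $S_{\log}\le\tau^2+4\rho$.

If $\rho\le1$, then $\|y-a\|\le2$ gives $S_{\log}\le\|y-a\|^2+9\rho$. If $\rho>1$, the same bound follows from $S_{\log}\le1$. Taking the infimum over $a\in K$ proves both claims. $\square$

### B.2 Estimating the scores

*Proof of Lemma 1.* Let $D=|T|$, $\Gamma=G+\lambda^{-1}I$, and $z=(z_v)_{v\in T}$. The map $\tilde a_v\mapsto\Gamma^{1/2}e_v$ is an isometry from $V=\operatorname{span}\{\tilde a_v\}$ onto $\mathbb R^D$. Under it, the projections of $y$ and $\psi$ onto $V$ both become $\Gamma^{-1/2}z$. If $F_v$ is the matrix whose columns are the basis vectors indexed by the path to $v$, then

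$$\Pi_v=\Gamma^{1/2}F_v(F_v^\top\Gamma F_v)^{-1}F_v^\top\Gamma^{1/2}.\tag{13}$$

The component of $y$ orthogonal to $V$ has squared length $\zeta^2=z_0-z^\top\Gamma^{-1}z$. For $\psi$ it is $\zeta^2=1-z^\top\Gamma^{-1}z$. Adjoin the direction of this component to $V$, or $\xi_*$ if the component is zero. The resulting space is invariant under every $\Pi_v$, and each $\Pi_v$ vanishes on the new direction. So the quadratic form in each score equals

$$\langle\mathbf y^{\otimes p},X\,\mathbf y^{\otimes p}\rangle,\qquad\mathbf y=(\Gamma^{-1/2}z,\zeta)\in\mathbb R^{D+1},\quad X\in\{W^{-1},\log W\},\tag{14}$$

where $W$ is determined by $G$ through (13).

The matrix $W$ commutes with the $p$-th tensor power of the reflection $\zeta\mapsto-\zeta$. Hence only even powers of $\zeta$ occur in (14). Substituting for $\zeta^2$ gives a polynomial of degree at most $2p$ in $(z_0,z)$. These formulas make sense for every $G$ in the statement, and they define $\mathsf S_G$.

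Call a matrix or polynomial depending on $G$ *$\theta$-tame* if both its norm and its Lipschitz constant are at most $\theta$. We use the operator norm for matrices and the coefficient $\ell_1$ norm for polynomials. A product of $l$ factors that are $\theta$-tame is $l\theta^l$-tame.

We have $\lambda^{-1}I\preceq\Gamma\preceq(D+1)I$ and $\lambda\le B$. By Appendix A, the matrices $\Gamma^{\pm1/2}$, $\Gamma^{-1}$ and $e^{\beta\Pi_v}$ are $(DB)^c$-tame. So are the polynomials $\zeta^2$ and $(\Gamma^{-1/2}z)_v$. Thus $W$ is $(DB)^{cp}$-tame, and so is $X$, because $W\succeq I$.

Finally, (14) has at most $(D+1)^{2p}$ nonzero terms. Each is an entry of $X$ times at most $2p$ of the tame polynomials above. Hence $\mathsf S_G$ is $(DB)^{cp}$-tame, and $D\le B^{3p}$ by (2). $\square$

**Lemma 3.** *Let $\Xi$ be the largest deviation of an average in (3) from its expectation, over all $l\le2p$ and all choices of functions from $\mathcal F\circ\mathcal H\cup\{y\}$. With probability at least $1-e^{-\delta}$, we have $\Xi\le cp^{5/2}\sqrt{(\bar C+\delta)/t}$.*

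*Proof.* Let $\mathcal A=\mathcal F\circ\mathcal H\cup\{y,0\}$, viewed as functions of $(x,y)$. Adding these two functions raises the width by at most $3/\sqrt t$, so $\mathfrak G_t(\mathcal A)\le4\sqrt{\bar C/t}$.

For numbers in $[-1,1]$,

$$\Big(\prod_{i\le l}\alpha_i-\prod_{i\le l}\alpha_i'\Big)^2\le l\sum_{i\le l}(\alpha_i-\alpha_i')^2.$$

Multiplying by labels only reduces these increments. Condition on the data and apply Sudakov–Fernique, comparing with $\sqrt l$ times a sum of $l$ independent processes indexed by $\mathcal A$. The class of $l$-fold products then has Gaussian width at most $4l^{3/2}\sqrt{\bar C/t}$. The same argument with $l=2$ covers the Gram entries.

Each product class contains zero, and the samples of different tasks are independent. Symmetrizing and summing over $l$ gives $\mathbb E\Xi\le cp^{5/2}\sqrt{\bar C/t}$. Replacing the sample of one task changes $\Xi$ by at most $2/t$, so McDiarmid's inequality finishes the proof. $\square$

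### B.3 Selection and transfer

*Proof of Theorem 1.* Given its task, each source sample is i.i.d. The averages in (3) therefore have expectations $G_{vw}$ and $\mathbb E_Q[z_{v_1}\cdots z_{v_l}]$, which lie in $[-1,1]$. The empirical Gram matrix is positive semidefinite with entries in $[-1,1]$.

By Lemma 1, every estimated score is within $2B^{cp^2}\Xi$ of its $Q$-average. By Lemma 3, $\lambda\le B$, and the assumption on $t$, this error is at most $\lambda^{-p}/3$ with probability at least $1-e^{-\delta}$. On that event, each selected labeling minimizes the $Q$-average of its score to within $\lambda^{-p}$.

Let $\hat{\mathbf a}$ be the labeling selected for $S$, and let $h\in\mathcal H$. Theorem 4 and Minkowski's inequality in $L^{2p}(Q)$ give

$$
\begin{aligned}
\sqrt{R^{(p)}(\hat h;\mathcal F_B)}
&\le\big(\mathbb E_QS(\hat{\mathbf a},P)\big)^{1/(2p)}+\lambda^{-1/2}\\
&\le\big(\mathbb E_QS(\mathbf a_h,P)\big)^{1/(2p)}+2\lambda^{-1/2}\\
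&\le\sqrt{R^{(p)}(h;\mathcal F)}+c\sqrt{C/\lambda}.
\end{aligned}
$$

Similarly,

$$R^{(1)}(\check h;\mathcal F_B)\le\mathbb E_QS_{\log}(\mathbf a_h,P)+3\lambda^{-1/2}\le R^{(1)}(h;\mathcal F)+c\sqrt{C/\lambda}.$$

Taking the infimum over $h$ proves (4) and (5). $\square$

*Proof of Theorem 3.* Condition on the source data. Clipping does not increase the risk, and the clipped squared loss is $4$-Lipschitz in the prediction. Symmetrization and contraction give

$$\mathbb ER_{P_0}(\hat g)\le R_{P_0}(\hat h;\mathcal F_B)+8\sqrt{\pi/2}\,\mathfrak G_m(\mathcal F_B)+\frac1m\le R_{P_0}(\hat h;\mathcal F_B)+32B\sqrt{\frac Cm}.\tag{15}$$

The same holds for $\check g$ and $\check h$. Part (a) follows from Definition 1, Theorem 1 and $R^{(1)}\le R^{(p)}$.

In part (b), $\frac18n\log m\le\lambda\le\frac3{16}n\log m$. The hypotheses force $m>13$ and $B\ge(n\log m)^3$, so $(p,B)$ is admissible. Moreover, $B\sqrt{C/m}\le C/(n\log m)$. Average (15) over $P_0\sim Q$ and apply Theorem 1 with $\delta=\log m$. Since $0\in\mathcal F_B$, we always have $R_P(h;\mathcal F_B)\le1$, so the failure event contributes at most $1/m$. $\square$

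### B.4 Lower bounds

*Proof of Theorem 2.* Set

$$r=\lceil20\log_2A\rceil,\qquad M=2^r,\qquad d=\min\{nr,\ n+\lceil\log_2t\rceil\}.$$

Then $A^{20}\le M\le2A^{20}$, $\Lambda\le d\le31\Lambda$, and $\sqrt{2d}\le8A$. Let $P_x$ be uniform on the field $\mathcal X=\mathbb F_{2^r}$.

**The parities.** We assign a vector $v_x\in\mathbb F_2^d$ to each $x\in\mathcal X$. Call an $n$-tuple of inputs *exposed* if the vectors of its distinct entries are linearly dependent. We can ensure that at most a $1/t$ fraction of tuples are exposed:

- If $d=nr$, take $v_x=(1,x,\dots,x^{n-1})$. By the Vandermonde determinant, no tuple is exposed.
- Otherwise, choose the $v_x$ independently and uniformly. Each tuple is exposed with probability at most $2^{n-d}\le1/t$, so a suitable choice exists.

**The instances.** Let $\gamma=\sqrt{C/(2d)}$, which lies in $[1/(8A),1]$, and let $\sigma=\min\{1,\gamma+\sqrt L\}$. For $s\in\{\pm1\}^{\mathcal X}$ and $w\in\mathbb F_2^d$, define

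$$h_s(x)=(v_x,s(x)),\qquad f_w(v,b)=\gamma\,b\,(-1)^{\langle w,v\rangle}.$$

These form $\mathcal H$ and $\mathcal F$. Since $|\mathcal F|=2^d$, we have $\mathfrak G_N(\mathcal F)\le\gamma\sqrt{2d\log2/N}\le\sqrt{C/N}$. Since $|\mathcal X|=M$, we have $\mathfrak G_t(\mathcal F\circ\mathcal H)\le\sqrt{M/t}$.

In environment $Q_s$, a task draws $w$ uniformly and has labels $y(x)=\sigma s(x)(-1)^{\langle w,v_x\rangle}$. Every predictor in $\mathcal F\circ\mathcal H$ has pointwise loss at least $(\sigma-\gamma)^2$, and $f_w\circ h_s$ attains this value. So all the power-mean benchmarks equal

$$L^*=(\sigma-\gamma)^2\le\min\{L,\ \sigma^2-\sigma\gamma\}.$$

**What the data reveal.** Draw $s$ uniformly and condition on all observed inputs. Let $\mathcal I\subseteq\mathcal X$ consist of the inputs of exposed source tuples, together with the target inputs in case (b). Then $\mathbb E|\mathcal I|\le n+A\le2A$.

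For an unexposed tuple, the labels at its distinct inputs are uniform on $\{\pm\sigma\}$ and mutually independent, whatever $s$ is. All other observed labels depend on $s$ only through its values on $\mathcal I$. Hence, given all the data and the target's $w$, the target labels $y(x)$ for $x\notin\mathcal I$ are independent and uniform on $\{\pm\sigma\}$.

**The risk.** Every function $g$ satisfies

$$R_{P_0}(g)\ge\sigma^2-\frac{\sigma^2|\mathcal I|}M-\frac2M\sum_{x\notin\mathcal I}y(x)g(x).$$

The second term has expected size at most $2\sigma A^{-19}\le\sigma\gamma/4$. In case (b), the last sum has mean zero. In case (a), comparing Rademacher and Gaussian averages gives

$$\mathbb E\sup_{g\in\hat{\mathcal G}}\frac2M\sum_{x\notin\mathcal I}y(x)g(x)\le8\sigma A\sqrt{\frac CM}\le64\,\sigma\gamma A^{-8}\le\frac{\sigma\gamma}4.$$

In both cases, the risk averaged over $s$ is at least $\sigma^2-\sigma\gamma/2\ge L^*+\sigma\gamma/2$, so some $s$ attains this bound. The result follows from $\sigma\ge(\gamma+\sqrt L)/2$ and $\gamma^2\ge C/(62\Lambda)$. $\square$

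*Proof of Corollary 1.* For the upper bounds, use Theorem 1 with $\delta=\log B$. The failure event contributes at most $1/B\le\Delta$.

For the lower bounds, use Theorem 2(a) with $A=B$ and $\hat{\mathcal G}=\mathcal F_B\circ h$, where $h$ is the selected representation. Admissibility gives $B\ge\max\{n,3\}$. Since $2p\le n\le3p$, the condition on $t$ gives $\Lambda=n\log B\asymp\lambda$, and $C\le\lambda\le\Lambda$. Take $L=1$ for the second claim. $\square$

*Proof of Proposition 1.* The function $\varphi$ is concave, hence continuous on $(0,1)$. Define

$$\Psi(q,q')=\varphi\Big(\frac{q+q'}2\Big)-\frac{\varphi(q)+\varphi(q')}2.$$

In the sense of distributions, $\partial_q\partial_{q'}\Psi=\frac14\varphi''(\frac{q+q'}2)$. If $\Psi$ were a polynomial of degree at most $n$, then so would be $\varphi$. Hence $\Psi$ is linearly independent of the monomials of degree at most $n$.

Some finitely supported signed measure on $(0,1)^2$ therefore annihilates these monomials but not $\Psi$. Normalizing its positive and negative parts gives probability measures $\mu,\mu'$ with equal moments up to degree $n$, ordered so that $\mathbb E_\mu\Psi-\mathbb E_{\mu'}\Psi=:4\epsilon>0$.

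Let $x$ be uniform on four points, arranged in two pairs. For $i=1,2$, let $h_i$ merge the points of pair $i$ and keep the other two points distinct. A task is specified by its four probabilities $q_{ij}$ of the label $1$. With unrestricted heads, the risk of $h_i$ is

$$\frac14\sum_{i',j}\varphi(q_{i'j})+\frac12\Psi(q_{i1},q_{i2}).$$

Draw the two pairs of probabilities from $\mu\otimes\mu'$ in one environment and from $\mu'\otimes\mu$ in the other. The probability of any $n$-sample is a polynomial of degree at most $n$ in the $q_{ij}$, so the source data have the same law in both. The representation $h_1$ is worse by $2\epsilon$ in the first environment, and $h_2$ is worse by $2\epsilon$ in the second. Any rule therefore has expected excess risk at least $\epsilon$ in one of them. $\square$
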